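\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,array,enumitem}
\usepackage[ruled,noend]{algorithm2e}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{assumption}{Assumption}
\theoremstyle{definition}
\newtheorem{definition}{Definition}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\ACE}{\mathsf{ACE}}
\newcommand{\pb}{\bar{p}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{The Latent Width of Meta-Adaptive Control:\\ Limits and Algorithms}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A meta-adaptive controller freezes a shared representation for the duration of each environment and adapts only a latent vector of some width $k$. We ask how large $k$ must be. In the bilinear setting of Online Meta-Adaptive Control (OMAC), with $p$ shared parameters and adversarial disturbances, we show that the number of environments needed to approach the omniscient error bound is exponential in $p/k$. Our upper and lower bounds on the exponent agree up to logarithmic terms. With $N$ environments, the right width is therefore about $p/\log N$, which can be far larger than the true latent dimension. The lower bound holds for randomized controllers with arbitrary feature maps, including deep networks, even when the unknown force is constant within each environment and the environments are i.i.d. The upper bound is attained by a deterministic bilinear controller and rests on a small-ball inequality for arbitrary measures. We also show that, against the disturbance that actually occurred, the minimax excess error is $\Theta(1/\sqrt{k})$ however many environments are seen.
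\end{abstract}

\section{Introduction}
A robot that moves between operating conditions can divide its model of the unknown dynamics into two parts. A large representation is learned slowly across conditions, and a short latent vector is adapted at every control step. This design has been effective for flight in wind \cite{neuralfly,richards}. Shi et al.~\cite{omac} formalized it as Online Meta-Adaptive Control (OMAC) and gave convergence guarantees under adversarial disturbances. In their theory, the latent vector has the dimension $h$ of the true environmental condition, and for the bilinear model that condition is revealed after each environment. In their experiments, nothing is revealed and the latent width is a hyperparameter. This paper asks how wide the latent vector of such a controller has to be.

Learning theory suggests that width $h$ should do. A shared linear representation can be learned from polynomially many tasks with little or no extra width \cite{du,tripuraneni,balcan,cao}. This remains true for arbitrary data sequences, provided that the representation is drawn at random and the data of a task do not depend on the draw \cite{alquier}.

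Feedback removes that proviso. The representation determines the inputs, the inputs determine the states, and the disturbance may depend on both. A representation that stays frozen for many steps can therefore be tested in the directions it omits. The controller can detect that a direction is missing, but it does not learn which latent coordinate the direction belongs to, or with what sign. We determine how costly this is.

\textbf{Main contributions.} Let the unknown dynamics be $Y(x)\Theta c$ with $\Theta\in\R^{\pb\times h}$, so there are $p=\pb h$ shared parameters. Let $N_k$ be the number of environments that a width-$k$ controller needs in order to come within $1/(100\sqrt{\pb})$ of the omniscient error bound. For $h\le k\le\pb/8$ we prove (Corollary~\ref{cor:main})
\begin{equation}\label{eq:headline}
\frac{p}{64k}-O(\log p)\;\le\;\log N_k\;\le\;O\Big(\frac pk\log\frac pk+\log p\Big).
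\end{equation}
Thus width $h$ needs $e^{\Omega(\pb)}$ environments, whereas $O(\pb)$ suffice if the conditions are revealed. If $h\ge\log\pb$ and only polynomially many environments are available, the width must be a constant fraction of $\pb$, the width of conventional adaptive control.

The lower bound covers every feature map and every rule for adapting the latent vector, so it applies to the bi-convex and deep controllers run in \cite{omac}. For deterministic bilinear controllers, it already holds with two state variables and arbitrarily small disturbances. We complement \eqref{eq:headline} with bounds that do not depend on $\pb$. At constant width, the minimax rate is $\Theta(1/\sqrt{\log N})$. Against the realized disturbance it is $\Theta(1/\sqrt k)$ for all $N\ge k$, and a polynomial-time meta-adapter attains it.

\section{Problem statement}
We use the protocol of \cite{omac} with its bilinear model (Example~2 there). There are $N$ environments, each of $T\ge2$ steps.

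\textbf{Notations:} A superscript $(i)$ indexes the environment and is dropped when clear. A subscript $t$ indexes time. We write $\|\cdot\|$ for the Euclidean and spectral norms, $\|\cdot\|_F$ for the Frobenius norm, $P_S$ for the orthogonal projection onto a subspace $S$, and $e_j$ for a coordinate vector. Logarithms are natural.

In environment $i$, the state $x_t^{(i)}\in\R^n$ starts from $x_1^{(i)}=0$ and follows
\begin{equation}\label{eq:dynamics}
x_{t+1}^{(i)}=f_0(x_t^{(i)})+B(x_t^{(i)})u_t^{(i)}-Y(x_t^{(i)})\Theta c^{(i)}+w_t^{(i)},\qquad 1\le t\le T.
\end{equation}
The maps $f_0$, $B$ and $Y:\R^n\to\R^{n\times\pb}$ are known. The shared matrix $\Theta\in\R^{\pb\times h}$, the condition $c^{(i)}\in\R^h$ and the disturbance $w_t^{(i)}$ are unknown.

\begin{assumption}[Actuation, stability, and bounds]\label{as:main}
Each $B(x)$ has rank $n$. For some $\gamma>0$ and $0\le\rho<1$, every solution of $x_{t+1}=f_0(x_t)+d_t$ with $x_1=0$ satisfies $\|x_t\|\le\gamma\sum_{s<t}\rho^{t-1-s}\|d_s\|$. Moreover, $\|w_t^{(i)}\|\le W$, $\|Y(x)\|\le1$, $\|\Theta\|_F\le1$ and $\|c^{(i)}\|\le1$.
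\end{assumption}

We call the known data $(n,f_0,B,Y,\gamma,\rho,W)$ a \emph{plant}. The unit bounds are a normalization. Under it, if $\|\Theta\|_F=1$, the root mean square of $\|\Theta^\top a\|$ over unit vectors $a$ is $1/\sqrt{\pb}$. So the accuracy in \eqref{eq:headline} is a fixed fraction of the force that a typical feature direction can carry.

\begin{definition}[Width-$k$ controller]\label{def:width}
Before environment $i$, the controller selects a feature map $\phi^{(i)}:\R^n\to\R^{n\times k}$. At step $t$ it selects $\hat c_t\in\R^k$, forms $\hat f_t=\phi^{(i)}(x_t)\hat c_t$, and applies $u_t=B(x_t)^\dagger\hat f_t$. Both selections may depend on the plant, on $h,N,T$, on all states observed so far, and on a private random seed. The controller is \emph{bilinear} if $\phi^{(i)}(x)=Y(x)\hat\Theta^{(i)}$ for some $\hat\Theta^{(i)}\in\R^{\pb\times k}$.
\end{definition}

Unless stated otherwise, $h\le k<\pb$. The true representation then fits in the available width.

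\textbf{Interaction protocol.} The matrix $\Theta$ is fixed in advance. An adversary chooses $c^{(i)}$ and $w_t^{(i)}$ from the states and inputs so far. In particular $w_t$ may depend on $(x_t,u_t,c)$, as in \cite{omac}. The adversary sees neither $\phi^{(i)}$ nor the seed. After step $t$, the controller observes $x_{t+1}$, which is equivalent to observing
\[
y_t=f_0(x_t)+\hat f_t-x_{t+1}=Y(x_t)\Theta c-w_t .
\]
It does not observe $c^{(i)}$.

Performance is measured by the average control error $\ACE=\frac1{NT}\sum_{i,t}\|x_t^{(i)}\|$. The omniscient controller, which cancels the unknown force exactly, has $\ACE\le\frac{\gamma}{1-\rho}\bar W\le\frac{\gamma}{1-\rho}W$, where $\bar W=\frac1{NT}\sum_{i,t}\|w_t^{(i)}\|$. The guarantees of \cite{omac} converge to the second of these bounds.

\begin{definition}[Minimax excess error]
For given $\pb$ and $h$, let
\[
\Delta_k(N)=\sup_{\text{plant}}\ \limsup_{T\to\infty}\ \inf_{\text{width-}k\text{ controller}}\ \sup_{\Theta,\ \text{adversary}}\ \E\Big[\frac{1-\rho}{\gamma}\ACE-W\Big],
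\]
and let $N_k(\epsilon)$ be the least $N$ with $\Delta_k(N)\le\epsilon$. Define $\bar\Delta_k(N)$ in the same way with $\bar W$ in place of $W$.
\end{definition}

\textbf{Remark on the limit in $T$.} Sending $T\to\infty$ removes the cost of adapting $\hat c$ and isolates the cost of freezing $\phi$. The theorems below are stated for finite $T$.

\section{Subspace OMAC algorithm}
All our upper bounds use the bilinear controller in Algorithm~\ref{alg:main}. They differ only in the meta-adapter.

\textbf{Inner loop adaptive control.} Given a subspace $S\subset\R^{\pb}$, the inner-adapter runs online gradient descent \cite{zinkevich} over the unit ball of $S$. The loss is the unsquared norm of the residual $d_t=\hat f_t-y_t$.

\textbf{Outer loop online learning.} The meta-adapter receives the average residual $E^{(i)}$ and a vector $b^{(i)}$. This vector is the part of the average descent direction that the inner loop could not follow.

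\begin{algorithm}[h]
\caption{Subspace OMAC}\label{alg:main}
\DontPrintSemicolon
\For{$i=1,\dots,N$}{
The meta-adapter selects $S^{(i)}\subset\R^{\pb}$ with $\dim S^{(i)}\le k$\;
Let $\hat\Theta\in\R^{\pb\times k}$ hold an orthonormal basis of $S^{(i)}$, padded with zero columns; set $\hat c_1=0$\;
\For{$t=1,\dots,T$}{
Apply $u_t=B(x_t)^\dagger\hat f_t$ with $\hat f_t=Y(x_t)\hat\Theta\hat c_t$, and observe $d_t=\hat f_t-y_t$\;
Set $g_t=Y(x_t)^\top d_t/\|d_t\|$, or $g_t=0$ if $d_t=0$\;
Let $\hat c_{t+1}$ be the projection of $\hat c_t-\hat\Theta^\top g_t/\sqrt T$ onto the unit ball\;
}
Report $E^{(i)}=\frac1T\sum_t\|d_t\|$ and $b^{(i)}=-(I-P_{S^{(i)}})\frac1T\sum_tg_t$ to the meta-adapter\;
}
\end{algorithm}

Call environment $i$ an \emph{$\epsilon$-failure} if $E^{(i)}>W+T^{-1/2}+\epsilon$. The controller can check this.

\begin{lemma}[What an environment reveals]\label{lem:inner}
Algorithm~\ref{alg:main} satisfies $\|b^{(i)}\|\le1$, $b^{(i)}\perp S^{(i)}$, and
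\begin{equation}\label{eq:master}
\frac{1-\rho}{\gamma}\ACE\le\bar W+\frac1{\sqrt T}+\frac1N\sum_{i=1}^N\ip{b^{(i)}}{\Theta c^{(i)}} .
\end{equation}
Every $\epsilon$-failure has $\|\Theta^\top b^{(i)}\|>\epsilon$. If there are at most $M$ of them, then
\begin{equation}\label{eq:failures}
\frac{1-\rho}{\gamma}\ACE\le W+\frac1{\sqrt T}+\epsilon+\frac MN .
\end{equation}
\end{lemma}

The proof is in Appendix~\ref{app:inner}. At full width $k=\pb$, the choice $S^{(i)}=\R^{\pb}$ gives $b^{(i)}=0$ and recovers conventional adaptive control. At smaller width, a failure would confine $\Theta$ to a half-space if $c^{(i)}$ were known. Without $c^{(i)}$, it only excludes the thin tube $\{A:\|A^\top b^{(i)}\|\le\epsilon\}$.

\textbf{Instantiations.} Table~\ref{tab:meta} lists four meta-adapters. The last one observes $c^{(i)}$, as in the \texttt{ObserveEnv} setting of \cite{omac}, and is included for comparison.

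\begin{table}[h]
\centering\small
\renewcommand{\arraystretch}{1.25}
\begin{tabular}{|l|p{.8\textwidth}|}
\hline
Committee & Keep a set $\mathcal V$, initially an $\epsilon/2$-net of the Frobenius unit ball of $\R^{\pb\times h}$, inside the ball and of size at most $(5/\epsilon)^p$. Let $S^{(i)}$ be the span of the columns of the $r=\lfloor k/h\rfloor$ matrices given by Lemma~\ref{lem:smallball}, for $\mu$ uniform on $\mathcal V$ and $\eta=\epsilon/2$. After an $\epsilon$-failure, delete every $A$ with $\|A^\top b^{(i)}\|\le\epsilon/2$.\\
\hline
Spectral & Let $S^{(i)}$ be the span of $k$ leading eigenvectors of $C^{(i)}=\sum_{j<i}b^{(j)}b^{(j)\top}$.\\
\hline
Branching & Fix a $1$-net $\mathcal C$ of the unit sphere of $\R^h$, inside the sphere and of size at most $3^h$. Keep a first-in first-out queue of matrices, initially holding $0\in\R^{\pb\times h}$. Let $S^{(i)}$ be the range of the head $A$. After an $\epsilon$-failure, remove $A$ and append $A+b^{(i)}\xi^\top$ for each $\xi\in\mathcal C$.\\
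\hline
Observed & Let $S^{(i)}$ be the range of $A^{(i)}=\sum_{j<i}b^{(j)}c^{(j)\top}$.\\
\hline
\end{tabular}
\caption{Meta-adapters for Algorithm~\ref{alg:main}}\label{tab:meta}
\end{table}

\section{Main theoretical results}

\subsection{Lower bounds}
The first lower bound needs no nonlinearity. For $m\le\pb$, the \emph{constant-force plant} has state coordinates $0,1,\dots,m$, with $f_0=0$, $B=I$, $\gamma=1$ and $\rho=0$. Its basis $Y$ is the constant matrix that copies the first $m$ coefficients into state coordinates $1,\dots,m$. The unknown force is thus a constant wind from an unknown $h$-dimensional subspace.

\begin{theorem}[Lower bound for arbitrary feature maps]\label{thm:lower}
Let $8k\le m\le\pb$ and $W>0$, and put
\[
\epsilon_m=\min\Big\{\frac1{50\sqrt m},\ \frac{hW}{10^5\,m}\Big\}.
\]
Fix any width-$k$ controller for the constant-force plant.
\begin{enumerate}[label=(\alph*),leftmargin=*]
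\item If $12kN\le\exp\big(\frac{mh}{64k}\big)$, there are a matrix $\Theta$ and an adversary with $\|w_t^{(i)}\|\le W$ such that
\[
\E[\ACE]\ge(1-2/T)(W+\epsilon_m).
\]
\item For every $N$, there are a matrix $\Theta$ and an adversary with $\|w_t^{(i)}\|\le2W$ such that
\[
\E[\ACE-\bar W]\ge\epsilon_m-2(W+\epsilon_m)/T .
\]
\end{enumerate}
In both parts the conditions $c^{(i)}$ are i.i.d.
\end{theorem}

On this plant, the omniscient controller has $\ACE\le\bar W$ under the same disturbance sequence. Part (b) therefore says that no amount of experience lets a width-$k$ controller match it.

\textbf{Proof sketch.} We take $\Theta$ to be a random sign matrix and $c^{(i)}$ a multiple of a random row $j$. The force then has a predictable positive component along $e_j$. The controller can signal $j$ to its feature map through the state, so the adversary keeps returning the state to one of two fixed points. There the inputs lie in a subspace of dimension at most $2k$ that was chosen before $j$. A correction of size $O(\sqrt{k/m})$ makes $e_j$ orthogonal to those inputs, and the adversary pushes in the corrected direction. The correction cancels the predictable component with probability only $e^{-\Omega(mh/k)}$. Until that happens, the observations can be generated without reference to $\Theta$. The full proof is in Appendix~\ref{app:lower}.

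Theorem~\ref{thm:lower} uses a state dimension larger than $k$. This is unavoidable in such generality, since for $k\ge n$ a feature map containing the identity matrix allows every value of $\hat f_t$. For deterministic bilinear controllers, neither a large state nor a large disturbance is needed.

\begin{theorem}[Lower bound in the plane]\label{thm:planar}
For every $W>0$ there is a plant with $n=2$, $\gamma=1$, $\rho=0$ and continuous $Y$ on which every deterministic bilinear width-$k$ controller can be forced to have $\ACE\ge(1-2/T)(W+\epsilon/2)$, in each of the following cases:
\begin{enumerate}[label=(\alph*),leftmargin=*]
\item $\epsilon=1/(3\sqrt m)$, where $2k\le m\le\pb$ and $N<\exp\big(\frac{mh}{16k}\big)$;
\item $\epsilon=N^{-1/h}/(2\sqrt{k+1})$, where $N$ is arbitrary.
\end{enumerate}
\end{theorem}

In the proof (Appendix~\ref{app:planar}), the controller's input is zero at every step of every environment. It does exactly as well as a controller that never adapts.

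\subsection{A matching upper bound}
To make progress, the meta-adapter needs a subspace $S$ such that \emph{every} direction $b\perp S$ excludes a noticeable fraction of the remaining candidates. The next lemma provides one. It assumes no regularity of the measure.

\begin{lemma}[Small balls on a subspace]\label{lem:smallball}
Let $\mu$ be a finitely supported probability measure on the Frobenius unit ball of $\R^{\pb\times h}$. Let $1\le r\le\pb$ be an integer and $0<\eta\le1/\sqrt r$. There are $A_1,\dots,A_r$ in the support of $\mu$ such that every $b$ with $\|b\|\le1$ and $A_1^\top b=\dots=A_r^\top b=0$ satisfies
\[
\mu\{A:\|A^\top b\|\le\eta\}\ge\frac13\Big(\frac{r\eta^2}{4}\Big)^{\pb/r}.
\]
\end{lemma}

\begin{theorem}[$\ACE$ bound with the committee meta-adapter]\label{thm:committee}
Let $r=\lfloor k/h\rfloor$ and $0<\epsilon\le1/\sqrt r$. On every run, the committee meta-adapter ensures
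\[
\ACE\le\frac{\gamma}{1-\rho}\Big(W+\frac1{\sqrt T}+\epsilon+\frac{M_\epsilon}{N}\Big),
\qquad M_\epsilon=3p\log\Big(\frac5\epsilon\Big)\Big(\frac{16}{r\epsilon^2}\Big)^{\pb/r}.
\]
\end{theorem}

The proofs are in Appendices~\ref{app:smallball} and~\ref{app:committee}. Extra width is used to hold $r$ candidate representations at once, and this divides the exponent by $r$. Together with Theorem~\ref{thm:lower}, this gives our main result.

\begin{corollary}[Width versus environments]\label{cor:main}
Let $h\le k\le\pb/8$ and $0<\epsilon<1/(50\sqrt{\pb})$. Then
\[
\frac{p}{64k}-\log(12k)\;\le\;\log N_k(\epsilon)\;\le\;\frac{2p}{k}\log\frac{128h}{k\epsilon^2}+O\Big(\log\frac p\epsilon\Big).
\]
\end{corollary}

Taking $\epsilon=1/(100\sqrt{\pb})$ gives \eqref{eq:headline}. We can also solve for $k$. At this accuracy, once $N$ exceeds a fixed power of $p$, the least sufficient width $k\ge h$ is
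\[
\Omega\Big(\min\Big\{\pb,\frac{p}{\log N}\Big\}\Big)
\qquad\text{and}\qquad
O\Big(h+\frac{p\log\log N}{\log N}\Big).
\]

\subsection{Dimension-free bounds}
When the basis is very large, as with random features, bounds that do not involve $\pb$ are more useful.

\begin{theorem}[$\ACE$ bounds independent of $\pb$]\label{thm:free}
Let $N\ge2$. On every run, $\frac{1-\rho}{\gamma}\ACE-\frac1{\sqrt T}$ is at most
\begin{enumerate}[label=(\alph*),leftmargin=*]
\item $\bar W+\sqrt{\frac1{k+1}+\frac1N}$ with the spectral meta-adapter;
\item $W+5\sqrt{h/\log N}$ with the branching meta-adapter and $\epsilon=3\sqrt{h/\log N}$;
\item $\bar W+1/\sqrt N$ with the observed meta-adapter, which has width $h$.
\end{enumerate}
\end{theorem}

Part (c) is an additive counterpart of Theorem~5 of \cite{omac}. It reaches the accuracy of \eqref{eq:headline} after $O(\pb)$ environments. Parts (a) and (b) combine with Theorem~\ref{thm:lower} as follows.

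\begin{corollary}\label{cor:free}
There are absolute constants $C_1,C_2,C_3>0$ for which the following holds. Let $N\ge\max\{k,2\}$ and $L=(\log N)/h$.
\begin{enumerate}[label=(\alph*),leftmargin=*]
\item If $\pb\ge8k$, then $\dfrac1{150\sqrt k}\le\bar\Delta_k(N)\le\sqrt{\dfrac2k}$.
\item If $\pb\ge C_1k(1+L)$, then $\dfrac{C_2}{\sqrt{k(1+L)}}\le\Delta_k(N)\le\dfrac{C_3}{\sqrt{k+L}}$.
\end{enumerate}
\end{corollary}

The proofs are in Appendices~\ref{app:free} and~\ref{app:cor}. The spectral meta-adapter needs one eigendecomposition per environment and no knowledge of $W$ or $h$. By (a), it is minimax optimal up to a constant against the realized disturbance. By (b), for a large basis it is also optimal against the bound $W$ whenever $N\le e^{O(h)}$. At constant width, (b) gives the rate $\Theta(1/\sqrt{\log N})$.

\section{Related work}
\textbf{Adaptive control with learned representations.} Our model, the metric, and the reduction from control error to prediction error come from \cite{omac}, which builds on the single-environment analysis of \cite{boffi}. For linear-quadratic control with stochastic noise, \cite{lee1} analyzes a fixed misspecified representation and \cite{lee2} learns one from several systems in parallel. These works do not relate the latent width to the number of environments. An exponential lower bound is known for black-box linear control \cite{chenhazan}, where it comes from stabilizing an unknown system. Our hard plants are fully actuated and have zero nominal dynamics.

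\textbf{Lifelong representation learning.} The closest positive result is that of Alquier, Mai and Pontil \cite{alquier}. They sample one dictionary of width $h$ per task from exponential weights and obtain average regret $\tilde O(\sqrt{p/N})$, plus a within-task term, when the data of a task do not depend on the sample. Theorem~\ref{thm:lower} shows that no such guarantee holds in closed loop. Their averaged variant, like the convex relaxation in \cite{denevi}, does not keep the width small. Adversarial task orders with a fixed input distribution are treated in \cite{balcan,cao,wang}, and sequences of linear bandits in \cite{duong}. The sample complexity lower bounds that we know in this area, such as \cite{tripuraneni,cao}, are polynomial in the dimensions.

\textbf{Learning with restricted hypotheses.} Counterexamples that eliminate very few targets are Angluin's approximate fingerprints \cite{angluin}. Hiding a random direction from a fixed transcript is also the method behind oracle lower bounds for radii of convex bodies \cite{brieden}. Our lower bounds follow this pattern. What we add is a construction with exponent $mh/k$ and its realization by a disturbance against any feature map. Hanneke, Livni and Moran \cite{hlm} characterize mistake bounds with restricted binary hypotheses and show that sparse majority votes are nearly optimal. The committee is similar in spirit, but it must work with far fewer members than uniform convergence would require. The proof of Lemma~\ref{lem:smallball} uses PAC-Bayesian Gaussian smoothing as in \cite{audibert,oliveira}. The branching meta-adapter combines the perceptron argument \cite{novikoff} with the enumeration of a learner's possible runs \cite{bendavid}.

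\textbf{Online PCA.} Warmuth and Kuzmin \cite{warmuth} observe that deterministic online PCA is defeated by instances orthogonal to the current subspace, and they avoid this by randomizing. Theorem~\ref{thm:lower}(b) shows that randomizing does not help when the subspace is held fixed in feedback. The spectral meta-adapter tracks the covariance of past residuals, an idea used for online PCA in \cite{karnin}.

\section{Concluding remarks}
In the worst case, a frozen representation trades width against the logarithm of the number of environments, with $k\log N$ of order $p$ up to logarithmic terms. The option in OMAC of observing the environmental condition is therefore worth an exponential factor. These are statements about adversarial disturbances, and they do not contradict the good performance under random winds reported in \cite{omac}.

Three gaps remain. The exponents in \eqref{eq:headline} differ by a factor $\log(p/k)$. The bounds in Corollary~\ref{cor:free}(b) do not match when $k$ and $L$ are both large. For fixed dimensions and $N\to\infty$, Theorem~\ref{thm:committee} gives the rate $\tilde O(N^{-k/(5p)})$, and Theorem~\ref{thm:planar}(b) shows that this exponent has the right order only for deterministic bilinear controllers with $k$ proportional to $\pb$. We also make no claim of computational efficiency for the committee meta-adapter.

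\appendix
\section{Appendix}

\subsection{Proof of Lemma~\ref{lem:inner}}\label{app:inner}
\begin{proof}
Since $\|g_t\|\le1$, we have $\|b\|\le1$, and $b\perp S$ by construction. Fix an environment. Write $v=\Theta c$, $v_t=\hat\Theta\hat c_t$ and $c^*=\hat\Theta^\top v$, so that $\|c^*\|\le1$ and $\hat\Theta c^*=P_Sv$. Because $Y(x_t)(v_t-v)=d_t-w_t$,
\begin{equation}\label{eq:lin}
\|d_t\|-\|w_t\|\le\ip{g_t}{v_t-v}=\ip{\hat\Theta^\top g_t}{\hat c_t-c^*}-\ip{(I-P_S)g_t}{v}.
\end{equation}
Projection onto the unit ball does not increase the distance to $c^*$, so
\[
\|\hat c_{t+1}-c^*\|^2\le\|\hat c_t-c^*\|^2-\frac2{\sqrt T}\ip{\hat\Theta^\top g_t}{\hat c_t-c^*}+\frac1T .
\]
Summing gives $\sum_t\ip{\hat\Theta^\top g_t}{\hat c_t-c^*}\le\sqrt T$. Averaging \eqref{eq:lin} over $t$ then gives
\begin{equation}\label{eq:env}
E^{(i)}\le\frac1T\sum_t\|w_t^{(i)}\|+\frac1{\sqrt T}+\ip{b^{(i)}}{\Theta c^{(i)}} .
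\end{equation}
Since $BB^\dagger=I$, the closed loop is $x_{t+1}=f_0(x_t)+d_t$. Summing the geometric series in Assumption~\ref{as:main}, as in Lemma~1 of \cite{omac}, gives $\frac{1-\rho}{\gamma}\ACE\le\frac1N\sum_iE^{(i)}$. With \eqref{eq:env}, this proves \eqref{eq:master}.

Finally, $\ip{b}{\Theta c}\le\|\Theta^\top b\|\le1$. By \eqref{eq:env}, an $\epsilon$-failure has $\|\Theta^\top b\|>\epsilon$ and $E^{(i)}\le W+T^{-1/2}+1$. Every other environment has $E^{(i)}\le W+T^{-1/2}+\epsilon$. This proves \eqref{eq:failures}.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:lower}}\label{app:lower}
We first record two facts about a random sign matrix. Let $\xi_1,\dots,\xi_m$ be independent and uniform on $\{\pm h^{-1/2}\}^h$. Let $\Theta$ have rows $\xi_1^\top/\sqrt m,\dots,\xi_m^\top/\sqrt m$, followed by zero rows, which we omit from the notation. Then $\|\Theta\|_F=1$, $\|\xi_j\|=1$, and for $a\in\R^m$,
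\begin{equation}\label{eq:expand}
\sqrt m\,\ip{a}{\Theta\xi_j}=a_j+\sum_{l\ne j}a_l\ip{\xi_l}{\xi_j}.
\end{equation}

\begin{lemma}\label{lem:signs}
(i) Fix $j$, $0<\lambda\le1/2$, and $a\in\R^m$ with $\|a\|\le1$ and $a_j\ge\sqrt{1-\lambda}$. Then
\[
\Prob\Big(\ip{a}{\Theta\xi_j}<\frac1{3\sqrt m}\Big)\le e^{-h/(16\lambda)} .
\]
(ii) Let $m\ge8h$. The event $\mathcal E=\{\max_j\|\Theta\xi_j\|\le2/\sqrt h\}$ has probability at least $3/4$, and $\E[\ip{a}{\Theta\xi_j}\mid\mathcal E]=a_j/\sqrt m$ for all fixed $a$ and $j$.
\end{lemma}

\begin{proof}
(i) Given $\xi_j$, the sum in \eqref{eq:expand} is a Rademacher sum whose squared coefficients total $\sum_{l\ne j}a_l^2/h\le\lambda/h$. Also $a_j-1/3\ge1/\sqrt8$. Hoeffding's inequality gives the bound.

(ii) Given $\xi_j$, the variables $X_l=\sqrt h\ip{\xi_l}{\xi_j}$, $l\ne j$, are independent and satisfy $\E e^{sX_l}\le e^{s^2/2}$. For an independent standard Gaussian $G$, it follows that
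\[
\E e^{X_l^2/4}=\E e^{GX_l/\sqrt2}\le\E e^{G^2/4}=\sqrt2 .
\]
Hence $\Prob(\sum_{l\ne j}X_l^2>7m/2)\le2^{m/2}e^{-7m/8}\le e^{-m/2}$. Outside this event, $\|\Theta\xi_j\|^2\le\frac1m+\frac7{2h}\le\frac4h$. A union bound over $j$ costs $me^{-m/2}\le1/4$, since $m\ge8$.

The event $\mathcal E$ is invariant under each flip $\xi_l\mapsto-\xi_l$. So every term of the sum in \eqref{eq:expand} has conditional mean zero.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
Identify $\R^m$ with the state coordinates $1,\dots,m$. The closed loop is $x_{t+1}=u_t-y_t$, where $y_t=v-w_t$ and $v=\Theta c$ is orthogonal to $e_0$. Set
\[
\alpha=\min\Big\{1,\frac{hW}{2000\sqrt m}\Big\},\qquad
\nu=\frac{2\alpha}{\sqrt h},\qquad
\beta=\frac{\alpha}{3\sqrt m},\qquad
R=\sqrt{W^2-9\nu^2}.
\]
Then $\beta\le\nu\le W/1000$ and $\nu\le R$. Since $R\ge W-9\nu^2/W=W-36\alpha^2/(hW)$,
\begin{equation}\label{eq:gain}
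R+\frac\beta8\ge W+\frac{\alpha}{\sqrt m}\Big(\frac1{24}-\frac{36}{2000}\Big)\ge W+\frac{\alpha}{50\sqrt m}=W+\epsilon_m .
\end{equation}

\emph{Step 1: a reference run that does not involve $\Theta$.} Draw $j_1,\dots,j_N$ independently and uniformly from $\{1,\dots,m\}$. Consider environment $i$ and write $j=j_i$. Call the two states $\pm Re_0$ \emph{anchors}. Let $V_t$ be the span of the inputs $u_s$, $s\le t$, that were applied at an anchor in this environment. We feed the controller the vector $y_t$ given by the first applicable rule.
\begin{itemize}[leftmargin=*]
\item \emph{Attack.} Suppose $x_t$ is an anchor and $\|P_{V_t}e_j\|^2\le4k/m$. Let $a$ be the unit vector in the direction $(I-P_{V_t})e_j$, and set $y_t=(R+\beta)a$. Then $a_j\ge\sqrt{1-4k/m}$. Since $u_t\in V_t$ is orthogonal to $a$, we have $\|x_{t+1}\|\ge R+\beta$.
\item \emph{Push.} Suppose $\|u_t\|\ge2\nu$. Set $y_t=-(W-\nu)u_t/\|u_t\|$. Then $\|x_{t+1}\|\ge W+\nu\ge R+\beta$.
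\item \emph{Reset.} Otherwise choose $s\in\{\pm1\}$ with $s\ip{u_t}{e_0}\ge0$, and set $y_t=u_t-sRe_0$. Then $x_{t+1}=sRe_0$ is an anchor and has norm $R$.
\end{itemize}
This run is a function of the controller's seed and of $j_1,\dots,j_N$ alone.

\emph{Step 2: the error of the reference run.} Every $V_t$ lies in
\[
U=\operatorname{range}\phi^{(i)}(Re_0)+\operatorname{range}\phi^{(i)}(-Re_0).
\]
This space has dimension at most $2k$ and is independent of $j_i$. Call environment $i$ \emph{exposed} if $\|P_Ue_{j_i}\|^2\le4k/m$. Since $\sum_{j=1}^m\|P_Ue_j\|^2\le2k$, Markov's inequality shows that this has probability at least $1/2$. So the fraction $F$ of exposed environments has $\E F\ge1/2$.

In an exposed environment, every reset is followed by an attack. At least $(T-2)/2$ of the steps $1,\dots,T-1$ are therefore attacks or pushes. Hence the reference run has
\begin{equation}\label{eq:ref}
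\ACE\ge(1-2/T)(R+\beta F/2).
\end{equation}
The spaces $V_t$ form an increasing chain in $U$, so each environment uses at most $2k+1\le3k$ distinct attack vectors.

\emph{Step 3: the disturbance that realizes the run.} Draw $\Theta$ as in Lemma~\ref{lem:signs}, independently of the seed and the indices, and set $c^{(i)}=\alpha\xi_{j_i}$. For fixed $\Theta$, these conditions are i.i.d.\ and have norm at most $1$. The disturbance that produces $y_t$ is $w_t=v-y_t$. On $\mathcal E$ we have $\|v\|\le\nu$, and $w_t$ is bounded as follows.
\begin{itemize}[leftmargin=*]
\item At a push, $\|w_t\|\le\nu+(W-\nu)=W$.
\item At a reset, $\|w_t\|^2=\|v-u_t\|^2-2sR\ip{u_t}{e_0}+R^2\le9\nu^2+R^2=W^2$.
\item At an attack with $\ip av\ge\beta$, we have $0\le R+\beta-\ip av\le R$. So $\|w_t\|^2\le R^2+\nu^2\le W^2$.
\end{itemize}

\emph{Step 4: part (a).} The adversary computes $y_t$ from the actual states and inputs by the rules of Step~1. It plays $w_t=v-y_t$ if this vector has norm at most $W$. Otherwise it plays a vector of norm $W$ in the direction of $u_t-v$ (any direction if $u_t=v$). In either case $\|x_{t+1}\|\ge R$.

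Let $\mathcal G$ be the event that $\mathcal E$ holds and that every attack of the reference run has $\ip av\ge\beta$. On $\mathcal G$, Step~3 and induction on time show that the actual run equals the reference run. Now condition on the seed and the indices. This fixes at most $3kN$ pairs $(a,j)$ and leaves the law of $\Theta$ unchanged. Apply Lemma~\ref{lem:signs} with $\lambda=4k/m\le1/2$ to coordinates $1,\dots,m$ of each $a$. The conditional probability that $\mathcal G$ fails is at most
\[
\frac14+3kN\exp\Big(-\frac{mh}{64k}\Big)\le\frac12 .
\]
Thus $\E[F\mathbf 1_{\mathcal G}]\ge1/4$. By \eqref{eq:ref}, the actual run satisfies $\ACE\ge(1-2/T)(R+\beta F\mathbf 1_{\mathcal G}/2)$. Taking expectations and using \eqref{eq:gain} proves the bound on average over $\Theta$, and hence for some fixed $\Theta$.

\emph{Step 5: part (b).} Draw $\Theta$ conditionally on $\mathcal E$ and always play $w_t=v-y_t$. The actual run is then the reference run, so $\E[\ACE]\ge(1-2/T)(W+\epsilon_m)$ for every $N$. Pushes and resets have $\|w_t\|\le W$, and attacks have $\|w_t\|\le R+\beta+\nu\le2W$.

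Condition again on the seed and the indices. At an attack, Lemma~\ref{lem:signs}(ii) gives $\E\ip av=\alpha a_j/\sqrt m\ge\beta$. Therefore
\[
\E\|w_t\|^2\le(R+\beta)^2-2(R+\beta)\beta+\nu^2\le R^2+\nu^2\le W^2 .
\]
It follows that $\E\bar W\le W$. Subtracting proves (b) on average over $\Theta$, and hence for some fixed $\Theta$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:planar}}\label{app:planar}
\begin{proof}
Let $\chi$ be a continuous map from $\R$ to the unit ball of $\R^{\pb}$ such that $\chi(0)=0$ and $\chi$ maps $[0,W/2]$ onto the ball. A space-filling curve provides such a map. Write $x=(s,q)$, and take $f_0=0$ and $B=I$. Let $Y(x)$ have first row $\chi(q)^\top$ and second row zero.

We again begin with a reference run. Given $\hat\Theta^{(i)}$, choose a unit vector $a^{(i)}$ with $\hat\Theta^{(i)\top}a^{(i)}=0$, as specified below. Choose $q^{(i)}\in[0,W/2]$ with $\chi(q^{(i)})=a^{(i)}$. Throughout environment $i$, use the disturbance
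\[
w^{(i)}=\Big(-\sqrt{W^2-(q^{(i)})^2},\ q^{(i)}\Big),
\]
and let the unknown force be $0$ at $t=1$ and $(\epsilon,0)$ for $t\ge2$.

The second state coordinate is $0$ at $t=1$ and $q^{(i)}$ afterwards. So $Y(x_t)\hat\Theta^{(i)}=0$ and $u_t=0$ at every step. For $t\ge3$,
\[
\|x_t\|^2=W^2+2\epsilon\sqrt{W^2-(q^{(i)})^2}+\epsilon^2\ge(W+\epsilon/2)^2 ,
\]
which gives the claimed error.

The controller is deterministic, so this run fixes $a^{(1)},\dots,a^{(N)}$. Suppose some $\Theta$ with $\|\Theta\|_F\le1$ satisfies $\|\Theta^\top a^{(i)}\|\ge\epsilon$ for all $i$. Then $c^{(i)}=\epsilon\,\Theta^\top a^{(i)}/\|\Theta^\top a^{(i)}\|^2$ has norm at most $1$ and $\ip{a^{(i)}}{\Theta c^{(i)}}=\epsilon$. The reference run is then a run of \eqref{eq:dynamics}, and it remains to find such a $\Theta$.

(a) Work in the first $m$ coordinates, and let $U\subset\R^m$ be the span of the truncated columns of $\hat\Theta^{(i)}$. Some $j$ has $\|P_Ue_j\|^2\le k/m\le1/2$. Let $a^{(i)}$ be the unit vector in the direction $(I-P_U)e_j$. For the random sign matrix, Lemma~\ref{lem:signs}(i) gives $\Prob(\|\Theta^\top a^{(i)}\|<\epsilon)\le e^{-mh/(16k)}<1/N$. A union bound completes this case.

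(b) Work in the first $k+1$ coordinates, and let $a^{(i)}$ be any unit vector there with $\hat\Theta^{(i)\top}a^{(i)}=0$. We use Lemma~2.2 of \cite{dasgupta}: if $Z$ is the squared length of the projection of a uniform unit vector of $\R^D$ onto a fixed subspace of dimension $h<D$, then
\[
\Prob(Z\le\tau h/D)\le\exp\Big(\frac h2(1-\tau+\log\tau)\Big)\le(e\tau)^{h/2}\qquad\text{for }0<\tau<1 .
\]
Draw $\Theta$ uniformly from the Frobenius unit sphere of $\R^{(k+1)\times h}$. Then $\|\Theta^\top a^{(i)}\|^2$ is such a $Z$, with $D=(k+1)h$. Taking $\tau=N^{-2/h}/4$ gives $\Prob(\|\Theta^\top a^{(i)}\|\le\epsilon)\le(e/4)^{h/2}/N<1/N$. A union bound finishes the proof.
\end{proof}

\subsection{Proof of Lemma~\ref{lem:smallball}}\label{app:smallball}
\begin{proof}
Let $\Lambda=4/(r\eta^2)\ge4$, and define $\sigma>0$ by $1+1/(\pb\sigma^2)=\Lambda^2$. For $z\in\R^{\pb}$, put
\[
\psi(A,z)=\exp\Big(-\frac{\|A^\top z\|^2}{2\sigma^2}\Big),\qquad\Psi(z)=\E_{A\sim\mu}\psi(A,z).
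\]
Let $\pi=\mathcal N(0,(\sigma^2+1/\pb)I)$. If $A_1,\dots,A_r$ are drawn independently from $\mu$, then $\prod_l\big(\psi(A_l,z)/\Psi(z)\big)$ has mean $1$ for every $z$. We can therefore fix $A_1,\dots,A_r$ in the support of $\mu$ such that
\begin{equation}\label{eq:choice}
\E_{z\sim\pi}\prod_{l=1}^r\frac{\psi(A_l,z)}{\Psi(z)}\le1 .
\end{equation}
This choice does not depend on $b$.

Now take any $b$ as in the statement, and let $Q=\mathcal N(b,\sigma^2I)$. Since $\|b\|\le1$,
\[
\mathrm{KL}(Q\|\pi)=\frac12\Big(\frac{\pb\sigma^2+\|b\|^2}{\sigma^2+1/\pb}-\pb\Big)+\frac{\pb}2\log\Lambda^2\le\pb\log\Lambda .
\]
Apply the variational inequality $\E_QH\le\mathrm{KL}(Q\|\pi)+\log\E_\pi e^H$, where $H$ is the logarithm of the product in \eqref{eq:choice}. This $H$ grows at most quadratically, so it is integrable. We obtain
\[
\sum_{l=1}^r\E_Q\log\psi(A_l,z)-r\,\E_Q\log\Psi(z)\le\pb\log\Lambda .
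\]
Because $A_l^\top b=0$, we have $\E_Q\log\psi(A_l,z)=-\|A_l\|_F^2/2\ge-1/2$. Jensen's inequality now gives
\begin{equation}\label{eq:soft}
\E_Q\Psi(z)\ge e^{-1/2}\Lambda^{-\pb/r}.
\end{equation}

We next bound the same quantity from above. Fix $A$ in the support of $\mu$. Under $Q$, and in an orthonormal eigenbasis of $A^\top A$, the coordinates of $A^\top z/\sigma$ are independent Gaussians of variance at most $1$. If $X\sim\mathcal N(\theta,s^2)$ with $s^2\le1$, then
\[
\E e^{-X^2/2}=(1+s^2)^{-1/2}e^{-\theta^2/(2(1+s^2))}\le e^{-\theta^2/4}.
\]
Hence $\E_Q\psi(A,z)\le\exp(-\|A^\top b\|^2/(4\sigma^2))$. Averaging over $A$ gives
\begin{equation}\label{eq:hard}
\E_Q\Psi(z)\le\mu\{A:\|A^\top b\|\le\eta\}+e^{-\eta^2/(4\sigma^2)} .
\end{equation}
Finally, $\Lambda-1/\Lambda\ge\log\Lambda+2$ for $\Lambda\ge4$, and $\pb/r\ge1$. So
\[
\frac{\eta^2}{4\sigma^2}=\frac{\pb}{r}\Big(\Lambda-\frac1\Lambda\Big)\ge\frac{\pb}{r}\log\Lambda+2 .
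\]
By \eqref{eq:soft} and \eqref{eq:hard}, the measure in question is at least $(e^{-1/2}-e^{-2})\Lambda^{-\pb/r}\ge\frac13\Lambda^{-\pb/r}$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:committee}}\label{app:committee}
\begin{proof}
The initial net exists by the volume bound $(1+4/\epsilon)^p\le(5/\epsilon)^p$. It contains some $A^*$ with $\|A^*-\Theta\|_F\le\epsilon/2$. At an $\epsilon$-failure, Lemma~\ref{lem:inner} gives $\|A^{*\top}b^{(i)}\|>\epsilon/2$. So $A^*$ is never deleted, and $\mathcal V$ is never empty.

The vector $b^{(i)}$ is orthogonal to the columns of every committee member. By Lemma~\ref{lem:smallball}, each $\epsilon$-failure deletes at least a fraction $\delta=\frac13(r\epsilon^2/16)^{\pb/r}$ of $\mathcal V$. After $M$ failures we have $1\le(5/\epsilon)^pe^{-\delta M}$, so $M\le M_\epsilon$. The bound follows from \eqref{eq:failures}.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:free}}\label{app:free}
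\begin{proof}
(a) The matrix $C^{(i)}$ leaves $S^{(i)}$ and its orthogonal complement invariant. Since $b^{(i)}\perp S^{(i)}$, so does $C^{(i+1)}$. On $S^{(i)}$ the two matrices agree. On the complement, $C^{(i)}$ has norm at most $\operatorname{tr}(C^{(i)})/(k+1)\le N/(k+1)$, and the update adds at most $1$. By induction, $\|C^{(N+1)}\|\le N/(k+1)+1$. Therefore
\[
\sum_i\ip{b^{(i)}}{\Theta c^{(i)}}^2\le\sum_i\|\Theta^\top b^{(i)}\|^2=\operatorname{tr}(\Theta^\top C^{(N+1)}\Theta)\le\frac N{k+1}+1 .
\]
The Cauchy--Schwarz inequality and \eqref{eq:master} give (a).

(b) Give the initial matrix depth $0$, and give each appended matrix the depth of its parent plus one. Since $A^\top b^{(i)}=0$ for the head $A$, we have
\[
\|A+b^{(i)}\xi^\top\|_F^2=\|A\|_F^2+\|b^{(i)}\|^2 .
\]
So a matrix of depth $\ell$ has Frobenius norm at most $\sqrt\ell$.

Call a matrix $A$ of depth $\ell$ \emph{aligned} if $\operatorname{tr}(A^\top\Theta)\ge\ell\epsilon/2$. An aligned matrix has $\ell\le4/\epsilon^2$. The initial matrix is aligned. When an aligned matrix is removed, Lemma~\ref{lem:inner} gives $\|\Theta^\top b^{(i)}\|>\epsilon$. Since $\mathcal C$ is a $1$-net of the sphere, some $\xi\in\mathcal C$ has $\ip{\xi}{\Theta^\top b^{(i)}}\ge\epsilon/2$, and the corresponding child is aligned. Thus the queue always contains an aligned matrix.

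The head of the queue has the least depth, so every removed matrix has depth at most $4/\epsilon^2$. The number of $\epsilon$-failures is therefore at most
\[
\sum_{0\le\ell\le4/\epsilon^2}3^{h\ell}\le2\cdot3^{4h/\epsilon^2}=2N^{(4\log3)/9}\le2\sqrt N .
\]
Now use \eqref{eq:failures} and $2/\sqrt N\le2\sqrt{h/\log N}$.

(c) As in (b), $A^{(i)\top}b^{(i)}=0$ implies $\|A^{(N+1)}\|_F^2\le N$. So $\sum_i\ip{b^{(i)}}{\Theta c^{(i)}}=\operatorname{tr}(A^{(N+1)\top}\Theta)\le\sqrt N$, and \eqref{eq:master} applies.
\end{proof}

\subsection{Proofs of Corollaries~\ref{cor:main} and~\ref{cor:free}}\label{app:cor}
In every use of Theorem~\ref{thm:lower} below, we take $W=2000\sqrt m/h$, so that $\epsilon_m=1/(50\sqrt m)$.

\begin{proof}[Proof of Corollary~\ref{cor:main}]
Take $m=\pb$ in Theorem~\ref{thm:lower}(a). Then $\Delta_k(N)>\epsilon$ whenever $12kN\le e^{p/(64k)}$, which is the lower bound.

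Theorem~\ref{thm:committee} with parameter $\epsilon/2$ gives $\Delta_k(N)\le\epsilon$ for all $N\ge2M_{\epsilon/2}/\epsilon$. Since $r\ge k/(2h)$, we have $\pb/r\le2p/k$ and $1\le64/(r\epsilon^2)\le128h/(k\epsilon^2)$. Taking logarithms gives the upper bound.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:free}]
For (a), the lower bound is Theorem~\ref{thm:lower}(b) with $m=8k$, applied to the plant with disturbance bound $2W$. The upper bound is Theorem~\ref{thm:free}(a) with $N\ge k$.

For (b), let $m=\max\{8k,\lceil64(k/h)\log(12kN)\rceil\}$. Since $N\ge k$, we have $m\le C_1k(1+L)$ for an absolute constant $C_1$, so $m\le\pb$. Theorem~\ref{thm:lower}(a) gives $\Delta_k(N)\ge1/(50\sqrt m)$. Parts (a) and (b) of Theorem~\ref{thm:free} give $\Delta_k(N)\le\min\{\sqrt{2/k},\,5/\sqrt L\}\le\sqrt{27/(k+L)}$.
\end{proof}

\end{document}
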